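# A Forgetful Critic Is Enough When the Two λ's Agree: A Time-Reversal Perspective on Response-Level Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a demand that the *Zero-Reward Assumption* places on the critic in reinforcement learning for large language models (LLMs). When all reward is paid at the last token, the value of a prefix includes the reward it has already earned. He, Xia, Zhou and Wei show that actor-critic methods with exact prefix values still recover the token-level policy gradient. A model with a finite window, a recurrent state or a summarized context may be unable to represent these values, even when its memory suffices for acting optimally. We ask what actor-critic learns in that case.

We analyze the expected update with a converged critic. Our *Time-Reversal Theorem* shows that, when actor and critic use the same trace parameter $\lambda>0$, the biased update is an exact natural policy gradient for generating the response backwards, with state-dependent step sizes. It therefore reaches the optimal reward, with no error floor. For $0<\lambda<1$, every other choice of the critic's parameter can converge to a suboptimal response. At fixed response length we also determine the worst-case bias relative to the true gradient. It is at most $1$ for generalized advantage estimation. For $n$-step advantages it equals Landau's constant, asymptotically $(\ln n)/\pi$, and the update can point downhill for every $n\ge2$.

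## 1 Introduction

Reinforcement learning (RL) is now a standard stage of LLM post-training, and Proximal Policy Optimization (PPO) [2] is its standard actor-critic method. PPO scores tokens by generalized advantage estimation (GAE) [3], which mixes the observed reward with the critic's predictions. Usually the reward is observed only when the response is complete.

He et al. [1] call this the Zero-Reward Assumption and show that it leaves the policy gradient unchanged. Their argument adds the reward already earned to the value of each prefix. This costs nothing in a Monte Carlo method. A critic, however, must now remember a quantity that has no bearing on any future decision. Suppose the actor and critic share a memory that would suffice if token rewards were observed. *Are response-level rewards still enough?*

Earlier work bearing on this question falls into two groups. The first restores the missing information. RUDDER [4] learns to redistribute the delayed reward. Han et al. [5] show that a critic without history can mislead policy iteration, and they give the critic the history.

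The second group keeps the imperfect critic and bounds the damage [6, 7, 8]. These bounds contain additive terms for aliasing or critic error, so they do not give convergence to the optimum here. Gözel [9] shows that the damage can be real in a noisy, partially observed control problem.

In single-turn generation, all randomness comes from the policy. We use this fact to obtain three results.

**Sharp bias of advantage estimators:** At length $T$, the bias of GAE is at most $1-\lambda^{T-1}$ times the norm of the gradient, however much the critic forgets. We also find the exact worst case for every finite-window estimator.

**Time-Reversal Theorem:** With matched trace parameters, actor-critic performs natural policy gradient on the reversed response. At fixed length, its total regret is at most $\lambda^{1-T}\log(1/p)$, where $p$ is the initial probability of an optimal response. This bound is attained.

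**Necessity of matching:** Convergence to the optimum on every task holds exactly when the two parameters are equal and positive, or when the actor does not bootstrap.

## 2 A Revisit of Actor-Critic Basics with Limited Memory

### 2.1 Problem Formulation

Fix a prompt. A *task* is a finite directed acyclic graph with one source $x_0$, one sink $\bot$, and a reward $r(e)$ on each edge. Vertices are memory states and edges are tokens. Parallel edges are allowed.

A response is a path $W=(e_1,\dots,e_\ell)$ through states $x_0,x_1,\dots,x_\ell=\bot$. The learner observes only the total reward

$$R(W)=\sum_{t}r(e_t).$$

Let $T$ be the greatest response length. The task has *fixed length* if every response has length $T$. Full memory is the case in which distinct prefixes meet only at $\bot$.

A policy gives positive probabilities $\pi(e)$ to the edges leaving each state. It induces a law $P$ on responses, with value $J=\mathbb E R$. We write $W^*$ for an optimal response and $R^*=R(W^*)$.

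### 2.2 Actor-Critic Methods

A critic is a function $v$ of the nonterminal state. Under the Zero-Reward Assumption, the $\lambda$-return and the GAE advantage of token $t$ are

$$G_t^\lambda=(1-\lambda)\sum_{s=t}^{\ell-1}\lambda^{s-t}v(x_s)+\lambda^{\ell-t}R,\qquad \hat A_t=G_t^\lambda-v(x_{t-1}),\tag{1}$$

with $0^0=1$. The actor uses $\lambda\in[0,1]$ and the critic uses $\kappa\in[0,1]$. We take the critic at its fixed point:

$$v(x)=\mathbb E\big[\,G^\kappa\text{ of the token leaving }x\ \big|\ x\in W\big].\tag{2}$$

Backward induction determines $v$ uniquely. The choice $\kappa=1$ is Monte Carlo regression on $R$. We call the choice $\kappa=\lambda$ *matched*.

Let $a(e)$ be the expected advantage of token $e$, given $e\in W$. The actor follows the natural-gradient flow in training time $\tau$:

$$\frac{d}{d\tau}\log\pi(e)=a(e)-\sum_{e'\text{ leaving }x}\pi(e')a(e')\qquad\text{for }e\text{ leaving }x.\tag{3}$$

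This is the small-step limit of KL-proximal updates. Its right side is smooth and bounded, so the flow exists for all time.

If token rewards were observed, the critic would be exact. The flow would then give $P_\tau\propto P_0\exp(\tau R)$ for every $\lambda$ and $\kappa$. All the effects below come from paying the reward at the end.

## 3 Time-Reversal Theorem and Matched Actor-Critic

We first measure the bias of one update and then determine where training ends. Table 1 collects the notation.

| Symbol | Meaning |
|---|---|
| $\lambda,\ \kappa$ | Trace parameters of the actor and critic |
| $g,\ F$ | True gradient and expected update, as functions of $W$ |
| $D_t$ | Projection onto the information created by token $t$ |
| $Z_t$ | Projection onto the information forgotten at token $t$ |
| $\pi^\leftarrow,\ B,\ A^\leftarrow$ | Policy, value and advantage of the reversed task |

*Table 1: Symbols used in this section.*

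### 3.1 Main theory

Through Corollary 2, the length is fixed at $T$ and we allow a more general class of critics. We work in $L^2(P)$. Let $E_t$ be conditional expectation given the first $t$ tokens, and let $D_t=E_t-E_{t-1}$.

**Definition 1.** A *closed critic class* consists of linear spaces $H_t$ of functions of the first $t$ tokens, each containing the constants, such that $E_{t-1}H_t\subseteq H_{t-1}$. We take $H_T$ to be the constants. With $\Pi_t$ the orthogonal projection onto $H_t$, the fitted critic is $v_{t-1}=\Pi_{t-1}G_t^\kappa$, where $v_s$ replaces $v(x_s)$ in (1).

The functions of $x_t$ form a closed class, and for them the fitted critic is (2). Definition 1 places no condition on the reward. In Lemmas 1–2 and Theorems 1–2, $R$ may be any function of the response.

Put

$$g=R-J,\qquad F=\sum_{t=1}^TD_t\hat A_t.$$

In any smooth parametrization, the token scores $S_t$ satisfy $D_tS_t=S_t$. With $S=\sum_tS_t$, it follows that $\nabla J=\mathbb E[gS]$ and $\mathbb E\sum_t\hat A_tS_t=\mathbb E[FS]$. Thus $g$ and $F$ represent the true gradient and the expected update in the Fisher metric on response distributions.

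For a fixed-length task of Section 2, $E_t\hat A_t$ is a function of $e_t$ plus $\lambda^{T-t}$ times the reward earned before token $t$. That reward is independent of $e_t$ given $x_{t-1}$. Hence $D_t\hat A_t$ equals the right side of (3), and

$$\frac d{d\tau}\log P(W)=F(W),\qquad \frac{dJ}{d\tau}=\langle F,g\rangle.\tag{4}$$

**Remark 1.** The bias can reverse a token's credit. Take two tokens $y,z\in\{\pm1\}$ followed by a forced token. Let $y$ be uniform, let $z=y$ with probability $3/4$, and let the state be the last token. For $R=y-\varepsilon z$, the critic is $v_2=(\frac12-\varepsilon)z$. Then

$$D_2g=-\varepsilon D_2z,\qquad D_2F=\Big(\frac{1-\lambda}2-\varepsilon\Big)D_2z.$$

If $0<\varepsilon<(1-\lambda)/2$, the harmful choice $z=1$ is reinforced because it is evidence of a good past.

**Lemma 1.** *Let $N_t=E_t-\Pi_t$ and $Z_t=N_t-N_{t-1}$. Then $Z_1,\dots,Z_T$ are mutually orthogonal projections with sum $I-E_0$, and $D_tZ_u=0$ for $t>u$.*

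*Proof.* The operator $N_t$ projects onto the space $K_t$ of functions of the first $t$ tokens that are orthogonal to $H_t$. For $k\in K_{t-1}$ and $h\in H_t$, closure gives $\langle k,h\rangle=\langle k,E_{t-1}h\rangle=0$. So the spaces $K_t$ increase, from $K_0=\{0\}$ to the space $K_T$ of mean-zero functions. Finally, functions in $K_u$ depend only on the first $u$ tokens. ∎

**Lemma 2.** *For GAE with a closed critic class,*

$$F=\sum_{t\le u}f(t,u)\,D_tZ_ug,\qquad f(t,u)=\lambda^{T-t}+(1-\lambda^{u-t})\kappa^{T-u}.\tag{5}$$

*Proof.* The update is linear in $R$ and vanishes for constant $R$. We may therefore assume $R=Z_uR$.

For $u\le s<T$ we have $\Pi_sR=0$, so backward induction gives $v_s=0$. Hence $G_u^\kappa=\kappa^{T-u}R$.

For $s<u$ we have $N_sR=0$, so $E_sR\in H_s$. Backward induction using $G_s^\kappa=(1-\kappa)v_s+\kappa G_{s+1}^\kappa$ now gives

$$v_s=E_sG_{s+1}^\kappa=\kappa^{T-u}E_sR\qquad(s<u).$$

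Substitute this in (1) and apply $D_t$. For $t\le u$,

$$D_t\hat A_t=\Big((1-\lambda)\sum_{s=t}^{u-1}\lambda^{s-t}\kappa^{T-u}+\lambda^{T-t}\Big)D_tR=f(t,u)D_tR.$$

For $t>u$ the result is zero. ∎

**Theorem 1.** *For every closed critic class and all $\lambda,\kappa\in[0,1]$,*

$$\|F-g\|\le(1-\lambda^{T-1})\|g\|.\tag{6}$$

*The constant is attained.*

*Proof.* We write the bias as an average of contractions. Let $U_1,\dots,U_{T-1}$ be independent and uniform on $[0,1]$. Call $s$ an *actor cut* if $U_s>\lambda$, and a *critic cut* if $U_s>\kappa$. For $t\le u$, let $\mathcal E_{t,u}$ be the event that one of the following holds:

- $[t,u)$ contains no actor cut, and $[u,T)$ contains an actor cut;
- $[t,u)$ contains an actor cut, and $[u,T)$ contains a critic cut.

Its probability is

$$\lambda^{u-t}(1-\lambda^{T-u})+(1-\lambda^{u-t})(1-\kappa^{T-u})=1-f(t,u).$$

Thus $g-F$ is the average over the cuts of $Xg$, where $X=\sum_{t\le u}\mathbf 1[\mathcal E_{t,u}]D_tZ_u$. With probability $\lambda^{T-1}$ there is no actor cut, and then $X=0$. It remains to show that $\|X\|\le1$ otherwise.

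Let $i_A$ and $i_C$ be the last actor and critic cuts, with $i_C=0$ if there is no critic cut. For an index set $I$, write $D_I=\sum_{t\in I}D_t$ and $Z_I=\sum_{t\in I}Z_t$.

If $\kappa\le\lambda$, every actor cut is a critic cut. Then $\mathcal E_{t,u}$ holds exactly when $t\le i_A$ and $u\le i_C$. By Lemma 1, $X=D_{[1,i_A]}Z_{[1,i_C]}$, a product of projections.

If $\kappa\ge\lambda$, every critic cut is an actor cut. Divide $[1,i_A]$ into intervals by splitting after each actor cut $s\ge i_C$. When $u\le i_C$, the event $\mathcal E_{t,u}$ always holds. When $u>i_C$, only its first alternative is possible. In both cases it holds exactly when $t$ and $u$ lie in the same interval. Hence $X=\sum_ID_IZ_I$, and for every $h$,

$$\|Xh\|^2=\sum_I\|D_IZ_Ih\|^2\le\sum_I\|Z_Ih\|^2\le\|h\|^2.$$

For equality, take constant critics and a reward depending only on the first token. Then $F=\lambda^{T-1}g$. ∎

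**Corollary 1.** *On every fixed-length task, and for all $\lambda$ and $\kappa$, we have $dJ/d\tau\ge\lambda^{T-1}\operatorname{Var}R$.*

*Proof.* Combine (4), (6) and the Cauchy–Schwarz inequality. ∎

Individual tokens can therefore be pushed the wrong way, but the whole update never points downhill. This property depends on the weights that GAE uses.

**Definition 2.** Fix real weights $\omega_0=1,\omega_1,\dots,\omega_{n-1}$ and the Monte Carlo critic $v_t=\Pi_tR$. The *window rule* uses

$$\hat A_t=\sum_{k<n}\omega_k(v_{t+k}-v_{t+k-1})\quad\text{for }t\le T-n,$$

and $\hat A_t=R-v_{t-1}$ for $t>T-n$. The case $\omega_k\equiv1$ is the $n$-step advantage. Define

$$\|\omega\|_*=\sup\Big\{\Big|\sum_{k<n}\omega_kc_k\Big|:\ c(z)=\sum_{k\ge0}c_kz^k\text{ satisfies }|c(z)|\le1\text{ for }|z|<1\Big\}.$$

**Theorem 2.** *For a window rule, over all lengths, policies, nonconstant rewards and closed critic classes,*

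$$\sup\frac{\|F-g\|}{\|g\|}=\|\omega\|_*,\qquad \inf\frac{\langle F,g\rangle}{\|g\|^2}=1-\|\omega\|_*.$$

*Proof.* By Cauchy–Schwarz, it suffices to show that the supremum is at most $\|\omega\|_*$ and the infimum is at most $1-\|\omega\|_*$.

*The bound.* For $s<T$ we have $v_s-v_{s-1}=(D_s-Z_s)R$. Setting $Z_u=0$ for $u>T$, we obtain

$$g-F=\sum_{k<n}\omega_kC_kg,\qquad C_k=\sum_{t\le T-n}D_tZ_{t+k}.\tag{7}$$

By Lemma 1,

$$\sum_{k\ge0}z^kC_k=\Big(\sum_{t\le T-n}z^{-t}D_t\Big)\Big(\sum_uz^uZ_u\Big).$$

For $|z|=1$ both factors are contractions. So for unit vectors $h,h'$, the polynomial $\sum_k\langle C_kh,h'\rangle z^k$ is bounded by $1$ on the disc. This gives $\|\sum_{k<n}\omega_kC_k\|\le\|\omega\|_*$.

*Choosing a filter.* In the definition of $\|\omega\|_*$ we may rotate $c$, average it with $\overline{c(\bar z)}$, and shrink it slightly. It therefore suffices to take $c$ with real coefficients and $\sup|c|<1$, and to make $\langle F,g\rangle/\|g\|^2$ approach $1-\sum_k\omega_kc_k$.

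Schur's algorithm [12] writes $c=f_0$ and $f_j=(\gamma_j+zf_{j+1})/(1+\gamma_jzf_{j+1})$, with $\gamma_j\in(-1,1)$ and $|f_j|\le1$. Replace $f_n$ by the constant $1$ and run the recursion backwards. This gives a real Blaschke product $\varphi$ of degree $n$. It has the same first $n$ coefficients as $c$, and $\varphi(1)=1$.

In the Hardy space $\mathcal H^2$ with real coefficients, the model space $\mathcal K=\mathcal H^2\ominus\varphi\mathcal H^2$ has dimension $n$. It consists of rational functions without poles in the closed disc [13]. Moreover,

$$\mathcal K\oplus\mathbb R\varphi=\mathcal H^2\ominus z\varphi\mathcal H^2=z\mathcal K\oplus\mathbb R1.$$

Let the vector $\psi(z)$ list an orthonormal basis of $\mathcal K$. There is then a real orthogonal matrix $O$ such that $(\psi,\varphi)=O(z\psi,1)$.

*The example.* Let the tokens $\xi_t$ be independent uniform signs. Put $x_t=(\xi_1,\dots,\xi_t)$ for $t\le n$, and

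$$(x_t,y_t)=O(x_{t-1},\xi_t)\qquad(t>n).$$

For $t<T$, let $H_t$ be the affine functions of $x_t$. This class is closed. The coordinates of $(x_t,y_t)$ are centered and orthonormal, so $y_t\in K_t$. Comparing Taylor coefficients in $(\psi,\varphi)=O(z\psi,1)$ shows that $D_ty_{t+k}=c_k\xi_t$ for $t>n$ and $k<n$.

Let $h=\psi(1)$ and $R=h\cdot x_n+\sum_{t>n}\xi_t$. Since $O$ fixes $(h,1)$, we have $h\cdot x_{t-1}+\xi_t=h\cdot x_t+y_t$. Consequently

$$E_sR=h\cdot x_s+\sum_{n<t\le s}y_t,$$

and $Z_sR=y_s$ for $n<s<T$. By (7),

$$D_tF=\Big(1-\sum_{k<n}\omega_kc_k\Big)\xi_t,\qquad D_tg=\xi_t\qquad(n<t\le T-n).$$

The other $2n$ tokens contribute amounts bounded independently of $T$. Let $T\to\infty$. ∎

**Corollary 2.** *A window rule satisfies $\langle F,g\rangle\ge0$ in all these instances if and only if*

$$Q(\vartheta)=1+2\sum_{k=1}^{n-1}\omega_k\cos k\vartheta\ge0\quad\text{for all }\vartheta.$$

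*For the $n$-step advantage, the worst-case relative bias is*

$$\sum_{k=0}^{n-1}\binom{2k}{k}^2 16^{-k}\sim\frac{\ln n}{\pi},$$

*which exceeds $1$ for every $n\ge2$.*

*Proof.* Taking $c=1$ shows that $\|\omega\|_*\ge1$. We have $\sum_k\omega_kc_k=\int c(e^{i\vartheta})Q(\vartheta)\,d\vartheta/2\pi$, so $Q\ge0$ implies $\|\omega\|_*=1$.

Conversely, suppose $\|\omega\|_*=1$. By Hahn–Banach, the functional $c\mapsto\sum_k\omega_kc_k$ on polynomials extends to a measure on the circle with total variation $1$ and total mass $1$. This is a probability measure, and its Fourier coefficients identify its density as $Q$.

The last claim is Landau's theorem [14]: the displayed sum is the maximum of $|c_0+\dots+c_{n-1}|$ over analytic functions bounded by $1$ on the disc. ∎

**Remark 2.** A bigram model is already extremal for $n=2$. Let the tokens be signs, with the first uniform and each later token repeating its predecessor with probability $1/4$. Let $R$ be their sum and let the state be the last token. Away from the ends, up to exponentially small errors, $v_t=\frac13\xi_t$. This gives $D_tF=-\frac16D_t\xi_t$, whereas $D_tg=\frac23D_t\xi_t$. The two-step update is $-1/4$ times the gradient.

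We now return to the tasks of Section 2 and allow variable length. For an edge $e$ from $x$ to $x'$, define

$$\pi^\leftarrow(e)=\frac{P(e\in W)}{P(x'\in W)},\qquad A^\leftarrow(e)=B(x)+r(e)-B(x'),$$

where $B(x)$ is the expected reward earned on the way to $x$, given $x\in W$. Thus $B(x_0)=0$ and $B(\bot)=J$.

Telescoping gives $P(W)=\prod_{e\in W}\pi^\leftarrow(e)$, so $\pi^\leftarrow$ generates the same responses from last token to first. Given $x\in W$, the parts of $W$ before and after $x$ are independent. Therefore

$$\sum_{e\text{ entering }x'}\pi^\leftarrow(e)A^\leftarrow(e)=0.\tag{8}$$

This says that $B$ and $A^\leftarrow$ are the exact value and advantage of the reversed task, computed from the true token rewards. Finally, put

$$\rho(x)=\mathbb E\big[\lambda^{\text{number of tokens after }x}\ \big|\ x\in W\big].$$

**Lemma 3.** *Let $\kappa=\lambda$, and write $v(\bot)=J$. For every edge $e$ from $x$ to $x'$,*

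$$a(e)=\rho(x')A^\leftarrow(e)+v(x')-v(x).$$

*Proof.* Let $G$ be the $\lambda$-return of the token entering $x'$. By (1), $G=\lambda^jC+Y$. Here $C$ is the reward earned up to $x'$, $j$ is the number of later tokens, and $(j,Y)$ depends only on the path from $x'$ onward. By independence,

$$\mathbb E[G\mid e\in W]-\mathbb E[G\mid x'\in W]=\rho(x')\big(B(x)+r(e)-B(x')\big).$$

If $x'\ne\bot$, then $G=(1-\lambda)v(x')+\lambda G'$, where $G'$ is the next token's $\lambda$-return. Because $\kappa=\lambda$, equation (2) gives $\mathbb E[G\mid x'\in W]=v(x')$. If $x'=\bot$, then $G=R$ and the same identity holds. Subtracting $v(x)$ completes the proof. ∎

**Time-Reversal Theorem.** *Let $0<\lambda=\kappa\le1$. On every task, the flow (3) satisfies*

$$\frac d{d\tau}\log\pi^\leftarrow(e)=\rho(x')A^\leftarrow(e)\qquad\text{for every }e\text{ entering }x'.\tag{9}$$

*The value $J(\tau)$ is nondecreasing, and $R^*-J(\tau)=O(1/\tau)$. If the task has fixed length, then with $L=\log(1/P_0(W^*))$,*

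$$\tau\big(R^*-J(\tau)\big)\le\int_0^\infty\big(R^*-J(\sigma)\big)\,d\sigma\le\lambda^{1-T}L.\tag{10}$$

*The second inequality is attained for every $\lambda$ and $T$.*

*Proof.* *Reversal.* Write $\mu(e)=\rho(x')A^\leftarrow(e)$. By (2), the centering term in (3) is zero. Summing Lemma 3 along a response gives

$$\frac d{d\tau}\log P(W)=J-v(x_0)+\sum_{e\in W}\mu(e).$$

The derivative of the log-probability of an event is the conditional mean of this expression. Compare the events $\{e\in W\}$ and $\{x'\in W\}$, where $e$ goes from $x$ to $x'$. The constant and the edges after $x'$ contribute equally to both.

By (8) and induction along the graph, the sum of $\mu$ over the edges preceding any state has mean zero, given that the state is visited. So the edges up to $x'$ contribute $\mu(e)$ to the first event and $0$ to the second. This proves (9).

*Monotonicity.* Differentiate $B(x')=\sum_e\pi^\leftarrow(e)(B(x)+r(e))$, where $e$ runs over the edges entering $x'$ and $x$ is its initial state. By (8) and (9),

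$$\dot B(x')=\sum_e\pi^\leftarrow(e)\Big(\rho(x')A^\leftarrow(e)^2+\dot B(x)\Big).$$

Induction gives $\dot B\ge0$ everywhere, and in particular $\dot J\ge0$.

*Rate.* We apply the log-probability potential argument of Agarwal et al. [15] to the reversed task. Write $W^*=(e_1,\dots,e_\ell)$, with states $x_t$, and put

$$\Gamma_t=r(e_1)+\dots+r(e_t)-B(x_t),\qquad L_t=\log\big(1/\pi_0^\leftarrow(e_t)\big).$$

No prefix ending at $x_t$ earns more than that of $W^*$, so $\Gamma_t\ge0$. Also $\Gamma_0=0$, $\Gamma_\ell=R^*-J$ and $\sum_tL_t=L$. Since $A^\leftarrow(e_t)=\Gamma_t-\Gamma_{t-1}$, integrating (9) gives

$$\int_0^\tau\rho(x_t)(\Gamma_t-\Gamma_{t-1})\,d\sigma\le L_t.\tag{11}$$

We have $\lambda^{T-1}\le\rho(x_t)\le1$, so $\lambda^{T-1}\int_0^\tau\Gamma_t\le L_t+\int_0^\tau\Gamma_{t-1}$. By induction, $\int_0^\infty\Gamma_\ell$ is finite. Monotonicity of $J$ gives the first inequality of (10), and hence the $O(1/\tau)$ rate.

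At fixed length, $\rho(x_t)=\lambda^{T-t}$ is constant in $\tau$. Dividing (11) by it and summing gives

$$\int_0^\tau(R^*-J)\le\sum_t\lambda^{t-T}L_t\le\lambda^{1-T}L.$$

For equality, let the first token choose between two parallel edges with rewards $1$ and $0$, and force all later tokens. Then $\frac d{d\tau}\log P(W^*)=\lambda^{T-1}(R^*-J)$ and $P(W^*)\to1$. ∎

**Remark 3.** The algorithm never computes $\pi^\leftarrow$ or $B$, and never observes $r$. The bound (10) involves no reward gap, number of states or critic error. Taking $\lambda=1-1/T$ makes its factor $\lambda^{1-T}$ smaller than $\exp(1)$.

**Theorem 3.** *Let $0<\lambda<1$ and $\kappa\ne\lambda$. For every sufficiently large $T$, there is a fixed-length task with four responses on which the flow converges to a suboptimal response from a nonempty open set of initial policies.*

*Consequently, $J\to R^*$ on every task from every initial policy if and only if $\lambda=1$ or $0<\lambda=\kappa$.*

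*Proof.* Fix $2\le m<T$. Token $1$ chooses $y\in\{1,2\}$, token $m$ chooses $z\in\{1,2\}$, and all other tokens are forced. Besides the position, the state records $y$ for $1\le t<m$ and only $z$ for $m\le t<T$. Put

$$b=\lambda^{T-m},\qquad\theta=(1-\lambda^{m-1})(\kappa^{T-m}-b)\ne0,\qquad q=R-\mathbb E[R\mid z].$$

Here $Z_mg=q$ and $Z_Tg=g-q$. In (5) we have $f(m,m)=b$, $f(1,m)=b+\theta>0$ and $f(t,T)=1$. Therefore

$$F=R-J-(1-b)q+\theta\,\mathbb E[q\mid y].\tag{12}$$

Set $R(1,1)=0$ and $R(2,1)=-1$. Of the two responses with $z=2$, one is *good*, with reward $\Delta>0$, and the other is *bad*, with reward $-\beta<0$. The good response is $(2,2)$ if $\theta>0$ and $(1,2)$ if $\theta<0$. These rewards are carried by the edges of token $m$. Suppose that

$$b(1+\Delta+\beta)<\beta,\qquad b(\Delta+\beta)<|\theta|.\tag{13}$$

Consider the ratios

$$p_1=\frac{P(2,1)}{P(1,1)},\quad p_2=\frac{P(1,2)}{P(1,1)},\quad p_3=\frac{P(2,2)}{P(2,1)},\quad p_4=\frac{P(\text{good})}{P(\text{bad})}.$$

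The conditional laws given $z$ are determined by $p_1,p_4$, and those given $y$ by $p_2,p_3$. By (4) and (12), each $\frac d{d\tau}\log p_i$ is given by a continuous function of $p\in[0,\infty)^4$.

At $p=0$ we have $q(1,1)=q(\text{bad})=0$, $q(2,1)=-1$ and $q(\text{good})=\Delta+\beta$. Also $\mathbb E[q\mid y]$ equals $0$ for $y=1$ and $-1$ for $y=2$. So at $p=0$,

$$\tfrac d{d\tau}\log p_1=-(b+\theta),\qquad \tfrac d{d\tau}\log p_2\le-\beta+b(\Delta+\beta),$$

$$\tfrac d{d\tau}\log p_3\le-\beta+b(1+\Delta+\beta),\qquad \tfrac d{d\tau}\log p_4=b(\Delta+\beta)-|\theta|.$$

All four are negative, so they are uniformly negative on some box $[0,\epsilon)^4$. A flow starting in this box stays there, and all four ratios tend to zero. Hence $P(1,1)\to1$ and $J\to0<R^*$.

The policies in the box form an open set. To see that it is nonempty, take $p_1=p_3=s$ small, with $p_2=s$ if $\theta>0$ and $p_2=s^3$ if $\theta<0$. Then $p_4=s$.

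To satisfy (13), take $m=2$ and $\Delta=\beta=(1-\lambda)/4$. As $T\to\infty$ we have $b\to0$, while

$$|\theta|/b=(1-\lambda)\,\big|(\kappa/\lambda)^{T-2}-1\big|$$

tends to $1-\lambda$ or to infinity. So (13) holds for all large $T$.

Finally, for $\lambda=1$ the flow does not depend on $\kappa$, and the Time-Reversal Theorem applies. For $\lambda=0$ and $T\ge2$, the policy never moves in the two-edge example at the end of that theorem's proof. ∎

**Remark 4.** The loss can be almost the whole reward range. If $\kappa>\lambda$, then (13) holds with $m=2$, $\beta=1$ and any given $\Delta$, once $T$ is large.

The failure also persists when $1-\lambda$ is of order $1/T$. For any integer $j\ge1$, take $\kappa=1$, $T=4j+1$, $m=j+1$ and $\lambda=2^{-1/j}$. Then $b=1/8$ and $\theta=7/16$, so (13) holds with $\Delta=\beta=1$. On the same task and from the same initial policy, matching gives $R^*-J(\tau)\le16L/\tau$.

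### 3.2 Matched actor-critic implementation

The following algorithm is the discrete version of the matched flow, with exact expectations.

> **Algorithm 1: Matched actor-critic**
>
> For $i=0,\dots,M-1$:
>
> 1. Solve (2) under $\pi_i$ with $\kappa=\lambda$.
> 2. Compute the expected advantages $a(e)$ from (1).
> 3. At each state, set $\pi_{i+1}(e)\propto\pi_i(e)\exp(\eta\,a(e))$.

**Corollary 3.** *On a fixed-length task with $R\in[0,1]$, and for $\lambda,\eta>0$,*

$$\frac1M\sum_{i<M}\big(R^*-J(\pi_i)\big)\le\lambda^{1-T}\Big(\frac L{\eta M}+\eta T^2\Big).$$

*Optimizing $\eta$ gives the bound $2\lambda^{1-T}T\sqrt{L/M}$.*

*Proof.* Along $W^*$, define

$$\Phi=\sum_t\lambda^{t-T}\log\pi^\leftarrow(e_t)=\sum_t\alpha_t\log P(e_1,\dots,e_t\mid x_t),$$

where $\alpha_T=1$ and $\alpha_t=(1-\lambda)\lambda^{t-T}$ for $t<T$. These weights sum to $\lambda^{1-T}$. We have $\Phi\le0$ and $\Phi(\pi_0)\ge-\lambda^{1-T}L$.

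Differentiate along the policies proportional to $\pi_i\exp(\sigma a)$, with $a$ held fixed. By (9), $\Phi'(0)=R^*-J(\pi_i)$.

All returns lie in $[0,1]$, so the values of $a$ at each state lie in an interval of length $1$. The log-probability of any prefix therefore has first derivative in $[-T,T]$ and second derivative in $[-T/4,0]$. The second derivative of $\log P(x_t)$ is the conditional mean of the latter plus the conditional variance of the former, so it is at most $T^2$. Hence $\Phi''\ge-2T^2\lambda^{1-T}$, and

$$\Phi(\pi_{i+1})-\Phi(\pi_i)\ge\eta\big(R^*-J(\pi_i)\big)-\eta^2T^2\lambda^{1-T}.$$

Sum over $i$. ∎

## 4 Survey of Advantage Estimators for LLMs

We group common methods by whether they bootstrap from a critic. Clipping, normalization and KL penalties are left aside.

### 4.1 Critic-free Approaches

**GRPO, RLOO and ReMax** (surveyed in [1]): These methods weight each token by the response reward minus a baseline. They correspond to $\lambda=1$, where forgetting causes no bias.

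**TRePO [1]:** Prefix values are estimated by completing the prefix and scoring the whole response. The reward already earned is included automatically, so the bias studied here does not arise. The cost is additional sampling.

### 4.2 Critic-based Approaches

**PPO with GAE [2, 3]:** A common implementation trains the critic on $\hat A_t+v(x_{t-1})$. This is the matched choice, so the Time-Reversal Theorem describes its idealized dynamics.

**Decoupled GAE [10, 11]:** VC-PPO and VAPO use $\kappa=1$ with $\lambda<1$, and VAPO lets $\lambda$ approach $1$ as the length grows. At fixed length this update still ascends, but it can be trapped (Remark 4). Yuan et al. [10] report substantial gains from decoupling and attribute them to better reward propagation while the critic learns. A converged-critic analysis does not capture that benefit.

**$n$-step advantages:** With a Monte Carlo critic and fixed length, the one-step rule never points downhill, while every longer one can. The uniform average of the first $n$ rules is safe. Its weights are $\omega_k=1-k/n$, for which $Q$ is the nonnegative Fejér kernel.

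## 5 Potential Impacts and Future Work

We have determined when response-level rewards remain sufficient for a critic that shares the actor's limited memory.

### 5.1 Potential Impacts

**Evaluating RL methods:** He et al. [1] define token-level capability through unbiasedness. Matched actor-critic fails that test, yet it follows exact token-level advantages of the reversed task and reaches the optimum. Conversely, decoupled GAE obeys the same sharp bias bound and can fail. The size of the bias alone does not decide convergence.

**Models with limited context:** For windowed, recurrent or summarized contexts, matching is an alternative to giving the critic the full history. The equality case of (10) shows the price: a constant $\lambda<1$ can slow learning exponentially in $T$. Taking $1-\lambda$ of order $1/T$ avoids this.

### 5.2 Limitations and future work

The convergence results assume a separate action distribution at each state, a converged critic, and a reward that is a sum over edges. They do not cover sampling noise or shared neural parameters, and we report no experiments. The sharp constants require fixed length.

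Two structural assumptions cannot simply be dropped. First, all randomness after the prompt must come from the policy. If the environment supplies $y$ in Remark 1, the only trainable token is pushed downhill. So the results do not extend unchanged to multi-turn interaction.

Second, Theorem 1 needs closure. Take independent uniform signs, $R=\xi_1+\frac12\sum_{t\ge2}\xi_t$, $H_t=\operatorname{span}\{1,\xi_1-\xi_t\}$ for $1\le t<T$, $\kappa=1$ and $\lambda=0$. Then $v_t=(\xi_1-\xi_t)/4$ and $\langle F,g\rangle=(4-T)/8$, which is negative for $T\ge5$.

Finite-sample guarantees and approximately closed critic classes remain open.

## 6 Related Work

**Delayed rewards and imperfect critics:** Han et al. [5] are closest in setting. They identified the fixed-point bias of a critic without history, and Remark 1 is an example of the same kind. Their improvement guarantee uses a history-dependent critic, whereas ours keeps the original memory. Compatible features [16] remove bias by changing the critic.

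Cayci, He and Srikant [6] and Lambrechts, Ernst and Mahajan [7] give finite-time bounds with additive aliasing terms for critics that use only the agent's state. Su et al. [8] bound GAE bias by the critic's uniform error. These works handle stochastic environments and learned critics, which we do not. For deterministic token generation, Theorem 1 replaces the additive error by a sharp relative one, and the Time-Reversal Theorem removes the error floor. Gözel's analysis [9] of matched traces concerns a system with external noise and is consistent with Section 5.2.

**Backward processes and truncation:** Expected past rewards appear as reverse value functions in Zhang, Veeriah and Whiteson [17]. Backward policies on acyclic graphs are standard in GFlowNets [18]. In those works the backward object is learned or specified explicitly, while (9) shows that an ordinary forward algorithm optimizes it implicitly. The logarithmic growth in Corollary 2 is related to the classical growth of triangular truncation [19]. The extremal constant is Landau's [14], and the filter in Theorem 2 is the standard orthogonal realization of a Blaschke product.

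## References

[1] S. He, T. Xia, X. Zhou, H. Wei. Response-level rewards are all you need for online reinforcement learning in LLMs: A mathematical perspective. arXiv:2506.02553, 2025.

[2] J. Schulman, F. Wolski, P. Dhariwal, A. Radford, O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

[3] J. Schulman, P. Moritz, S. Levine, M. Jordan, P. Abbeel. High-dimensional continuous control using generalized advantage estimation. ICLR, 2016.

[4] J. Arjona-Medina et al. RUDDER: Return decomposition for delayed rewards. NeurIPS, 2019.

[5] B. Han, Z. Ren, Z. Wu, Y. Zhou, J. Peng. Off-policy reinforcement learning with delayed rewards. arXiv:2106.11854, 2021.

[6] S. Cayci, N. He, R. Srikant. Finite-time analysis of natural actor-critic for POMDPs. arXiv:2202.09753, 2022.

[7] G. Lambrechts, D. Ernst, A. Mahajan. A theoretical justification for asymmetric actor-critic algorithms. arXiv:2501.19116, 2025.

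[8] J. Su, M. Liu, Y. Zhang, C. Wu. A closed-loop non-asymptotic convergence analysis of PPO with learned critics and clipping. arXiv:2610.10273, 2026.

[9] I. Gözel. Learning suffers more than the policy class under partial observability: A closed-form analysis. arXiv:2608.07228, 2026.

[10] Y. Yuan, Y. Yue, R. Zhu, T. Fan, L. Yan. What's behind PPO's collapse in long-CoT? Value optimization holds the secret. arXiv:2503.01491, 2025.

[11] Y. Yue et al. VAPO: Efficient and reliable reinforcement learning for advanced reasoning tasks. arXiv:2504.05118, 2025.

[12] I. Schur. Über Potenzreihen, die im Innern des Einheitskreises beschränkt sind. *J. Reine Angew. Math.* 147, 1917.

[13] S. Garcia, J. Mashreghi, W. Ross. *Introduction to Model Spaces and their Operators.* Cambridge University Press, 2016.

[14] E. Landau. Abschätzung der Koeffizientensumme einer Potenzreihe. *Archiv der Mathematik und Physik* (3) 21, 1913.

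[15] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR* 22, 2021.

[16] R. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. NeurIPS, 1999.

[17] S. Zhang, V. Veeriah, S. Whiteson. Learning retrospective knowledge with reverse reinforcement learning. NeurIPS, 2020.

[18] N. Malkin, M. Jain, E. Bengio, C. Sun, Y. Bengio. Trajectory balance: Improved credit assignment in GFlowNets. NeurIPS, 2022.

[19] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica* 34, 1970.
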